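# Zero-Shot Generalization over Arbitrary Attribute Domains: The Exact Minimax Regret on Sparse Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for transferring Graph Neural Networks (GNNs) to new node attributes typically cover changes that the model ignores by design, such as reordering or monotone rescaling. We ask what is possible when the new attributes are an unknown, possibly noisy function of the old ones, in any dimension. We study binary node labels on sparse random graphs with latent types, where the source model is known and the test graph shares its local structure.

For every such source, we determine the *exact* asymptotic minimax regret, in squared loss, against the best finite-depth predictor of the test domain. For a generic source with constant expected degree, this regret is zero for every label. Dependencies among the attributes of three nodes achieve this, whereas dependencies between two nodes do not. For a class of block models, we also bound the excess classification error on finite graphs. The bound is optimal up to logarithms under additional conditions, including constant expected degree and weak coupling.

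## 1. Introduction

A model generalizes zero-shot if it performs well in a domain from which it has seen no labels. On graphs, a central obstacle is that test attributes can differ from training attributes in type, meaning and number.

Shen et al. (2025) proposed that the *statistical dependencies* between attributes of neighboring nodes are what transfers. Their model, STAGE, is provably invariant to increasing transformations and permutations of the attributes. They leave open a theory for varying numbers of attributes, as well as the role of relations among more than two nodes.

Invariance alone cannot cover much larger changes. A new domain may mix attributes, drop some, add irrelevant ones and corrupt the rest with noise. A model invariant even to all bijections of the attribute space could only test attribute vectors for equality. *Can dependencies nevertheless reveal what the new attributes mean?*

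In this paper, we answer this question for sparse random graphs with latent node types. We assume that the source model is known and that the test graph has the same local law of types and labels. Our method, TREAT (**TR**ee-based **E**stimation for **A**ttribute **T**ransfer), decodes new attributes from averages over small trees in the unlabeled test graph. We prove the following.

1. **The exact price of zero-shot transfer.** We give a formula for the asymptotic minimax regret over all noisy re-encodings of the types (Theorem 3.2). A second formula covers new attributes that also influence the edges (Theorem 3.3). The lower bounds hold for all learners. They use test graphs with hidden variables that leave the local law unchanged.
2. **Three nodes suffice, and two do not.** When the expected degree is constant, the shape of a neighborhood carries no label information. Yet for a generic such source, three-node dependencies let one fixed message-passing network match the best in-domain finite-depth predictor under every re-encoding. Two-node dependencies fail for every such source and every nonconstant label (Theorem 3.5).
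3. **The size of the test graph.** For block models satisfying a spectral condition, with $e^V$ candidate re-encodings and $n$ nodes, the excess error is at most $(V/n)^{1/4}+n^{-1/(2k)}$ up to logarithms. Here $k$ is an odd integer determined by the source. Both terms are necessary under the conditions of Theorem 3.6(b).

## 2. TREAT

A *mechanism* $M=(\Omega,\mu,W)$ consists of a standard probability space and a symmetric measurable kernel with $0<\inf W\le\sup W<\infty$. Its graph on $n$ nodes has independent types $\xi_u\sim\mu$. Given the types, each pair of nodes is independently joined by $\mathrm{Poisson}(W(\xi_u,\xi_v)/n)$ edges.

Neighborhoods in this graph converge to the *Poisson tree* (Bollobás et al., 2007). Its root has law $\mu$, and the children of a node of type $\xi$ form a Poisson process of intensity $W(\xi,\zeta)\mu(d\zeta)$. We write $Wf=\int W(\cdot,\zeta)f(\zeta)\,d\mu(\zeta)$, and call $M$ *regular* if $W1$ is constant. Norms and inner products are those of $L^2$.

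A *source* is a mechanism together with a function $y:\Omega\to[-1,1]$. Labels $Y_u\in\{\pm1\}$ are drawn independently with mean $y(\xi_u)$. One may think of $\xi_u$ as the training attributes of node $u$.

**Definition 2.1** (Covering)**.** A *covering* $p:\tilde M\to M$ is a measure-preserving map such that $\tilde W(f\circ p)=(Wf)\circ p$ almost everywhere, for all bounded $f$.

Coverings compose. Applying $p$ to the types in the Poisson tree of $\tilde M$ gives the Poisson tree of $M$.

**Definition 2.2** (Test domains)**.** A *test domain* consists of a mechanism $\tilde M$, a covering $\xi:\tilde M\to M$ and a measurable attribute map $x:\tilde\Omega\to\mathbb R^d$, for any $d$. Its labels have mean $y\circ\xi$.

For a channel (Markov kernel) $K$ from $\Omega$ to $\mathbb R^d$, let $M_K$ be the mechanism with types $(\xi,x)\sim\mu\otimes K$ and kernel $W(\xi,\xi')$. A test domain is a *re-encoding* if $(\xi,x)$ is a covering onto some $M_K$. It is *plain* if $\tilde M=M_K$.

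In a plain re-encoding, the graph is drawn from the source, and each node shows an independent sample of $K(\xi_u)$ in place of its type. A general re-encoding has the same Poisson tree, but may contain further hidden variables. The attribute transformations of Shen et al. (2025) are particular deterministic channels.

**Regret.** A *predictor* of depth $r$ is a $[-1,1]$-valued function of the attributed radius-$r$ neighborhood of a node. Every message-passing GNN with such outputs is a predictor. Let $R^*$ be the infimum of the risk $\mathbb E(Y-F)^2$ on the Poisson tree of the test domain, over predictors $F$ of all depths.

A *learner* knows the source and sees only the edges and attributes of the test graph. It may be global, randomized and computationally unbounded. Its regret is
$$\limsup_{n\to\infty}\ \mathbb E\,\frac1n\sum_u(Y_u-\hat Y_u)^2-R^*.$$
The *minimax regret* of a class of test domains is the infimum, over learners, of the supremum of this quantity over the class.

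**Definition 2.3** (Tree statistics)**.** A *marked tree* $\tau$ is a finite tree in which some vertices $i$ carry one mark $j_i\in[J]$. For bounded functions $h=(h_1,\dots,h_J)$, its *density* is
$$t_\tau(h)=\int\prod_{ii'\in E(\tau)}W(\xi_i,\xi_{i'})\prod_{i\text{ marked}}h_{j_i}(\xi_i)\ \prod_i d\mu(\xi_i).$$
For predictors $F=(F_1,\dots,F_J)$ and a graph $G$, its *statistic* is
$$\hat t_\tau(F)=\frac1n\sum_{\iota}\ \prod_{i\text{ marked}}F_{j_i}\big(G-\iota(E(\tau)),\,\iota(i)\big).$$
Here $\iota$ ranges over injective embeddings of $\tau$, with parallel edges distinguished. Each predictor is evaluated after the embedded edges have been deleted.

**TREAT algorithm.** The method has three steps.

1. *(Quantize)* Assign each node to one of $J$ cells, using a fixed partition of attributed neighborhoods.
2. *(Count)* Compute finitely many tree statistics of the cell indicators.
3. *(Decode)* Convert these statistics into predictions, by a rule prepared from the source alone.

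The partition and the list of trees grow slowly with $n$.

**A unified input space.** In the *token version* of TREAT, the cell $z_v$ depends only on the attributes of $v$. Step 3 estimates the likelihoods $\kappa_j(\xi)=\mathbb P(z=j\mid\xi)$ and gives node $v$ the token $\hat\kappa_{z_v}$. Tokens are functions on $\Omega$, whatever the value of $d$. They are passed to belief propagation:
$$b_v=\hat\kappa_{z_v}\,e^{-W1}\prod_{w\text{ child of }v}Wb_w,\qquad \hat Y=\frac{\langle y,b_{\rm root}\rangle}{\langle 1,b_{\rm root}\rangle}.\tag{1}$$
At the last level we set $b_v=\hat\kappa_{z_v}$. We output $0$ if the neighborhood is not a tree or the denominator vanishes. The weights of this network depend only on the source.

## 3. Statistical Underpinnings of TREAT

We first compute the minimax regret (Section 3.1). We then study when it vanishes (Section 3.2) and how large the test graph must be (Section 3.3). Proofs are in Appendix B.

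### 3.1. The Price of Zero-Shot Transfer

Let $M^+$ be $M$ with an independent uniform variable appended to each type. This variable affects neither edges nor labels. For a covering $p:M^+\to H$, let $y_p=\mathbb E[y\mid p=\cdot\,]$, which is a function on $H$.

**Definition 3.1** (Ambiguity)**.** The *ambiguity* of $y$ is
$$\rho(y)=\sup\ \frac1N\sum_{i=1}^N\Big\|y_{p_i}-\frac1N\sum_{l=1}^Ny_{p_l}\Big\|^2,$$
where the supremum is over all mechanisms $H$, all $N$, and all coverings $p_1,\dots,p_N:M^+\to H$.

Ambiguity is a property of the source alone. It measures how much the label can differ between ways of collapsing the source onto the same quotient.

**Theorem 3.2.** *For every source, the minimax regret over all re-encodings equals $\rho(y)$. TREAT attains it, simultaneously for all numbers of attributes.*

In the Poisson tree of a re-encoding, attributes are independent given the source types. We can also determine what happens without this assumption. For an unmarked rooted tree $\tau$, let $f_\tau(\xi)$ be its density with the root type fixed at $\xi$. The *color* $\chi(\xi)=(f_\tau(\xi))_\tau$ is the Weisfeiler–Leman color of $\xi$ in the kernel $W$.

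**Theorem 3.3.** *For every source, the minimax regret over all test domains equals $\|y-\mathbb E[y\mid\chi]\|^2$. TREAT attains it.*

For instance, if the expected degree $W1(\xi)$ determines $y(\xi)$, this regret is zero, however noisy the observed degrees are. For a regular source the color is constant, and the regret is $\mathrm{Var}(y)$. We next show that $\rho(y)$ nevertheless vanishes for typical regular sources.

### 3.2. Transferability of TREAT

By an *eigenfunction* we mean a unit-norm eigenfunction of $W$ with nonzero eigenvalue. Such a function $\varphi$ is bounded. It is *simple* if its eigenvalue is simple, and *skewed* if $\int\varphi^3\ne0$.

The *order* of $\varphi$ is the least odd $k$ such that $t_\tau(\varphi)\ne0$ for some tree with $k$ marks. The order is infinite if no such $k$ exists. The star with three marked leaves shows that a skewed eigenfunction has order at most three.

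**Theorem 3.4.** *Let $\mathcal A$ be the closed span of the simple eigenfunctions of finite order. Then $\rho(y)\le\operatorname{dist}(y,\mathcal A)^2$. If $W$ is injective and all its eigenvalues are simple, then $\rho(y)=0$ if and only if $y\in\mathcal A$.*

**Theorem 3.5.**

*(a) Suppose the simple skewed eigenfunctions span a dense subspace of $L^2(\mu)$. Then, for every $y$, the token version of TREAT has regret at most zero in every re-encoding, using only trees with three marks.*

*(b) Fix $0<a<c<b$. Among kernels on $[0,1]$ with $a\le W\le b$ and $W1=c$, equipped with the $L^2$ metric, the hypothesis of (a) holds on a dense $G_\delta$ set.*

*(c) Suppose $W1=c$ and $y$ is nonconstant. There are two plain re-encodings, each with one binary attribute, whose attribute densities agree on all trees with at most two marks. Every predictor has risk at least $R^*+e^{-c}\,\mathrm{Var}(y)^2/4$ in one of them.*

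Part (a) rests on one identity. Let $\varphi$ be simple with eigenvalue $\lambda$. Since $\lambda$ is isolated in the spectrum, there are polynomials $P_\ell$ such that $P_\ell(W)$ converges in operator norm to the projection onto $\varphi$. Since $W$ maps $L^2$ boundedly into $L^\infty$,
$$\int\big(WP_\ell(W)h\big)^3\,d\mu\ \longrightarrow\ \lambda^3\,\langle\varphi,h\rangle^3\int\varphi^3\,d\mu.\tag{2}$$
The left side is a linear combination of densities of trees with three marked leaves. If $\varphi$ is skewed, a cube root therefore recovers $\langle\varphi,h\rangle$, including its sign.

Part (c) applies to STAGE evaluated with population probabilities, because its edge graphs are the same in both domains. The two domains differ by an order-reversing map, so this is consistent with the invariance theorem of Shen et al. (2025).

### 3.3. Finite Test Graphs

Fix a depth $r$. The *excess error* of predictions $\hat Y_u\in\{\pm1\}$ is the fraction of misclassified nodes, minus the least error of a depth-$r$ classifier on the Poisson tree.

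**Theorem 3.6.** *Let $\Omega$ be finite, and let $W$ be invertible with simple eigenvalues. Suppose all eigenfunctions have finite order, and let $k$ be the largest order. The test domain is plain, and its channel belongs to a known family $\mathcal K$ of at most $e^V$ channels, where $1\le V\le n$. Put*
$$\varepsilon_n=\begin{cases}(V/n)^{1/2}&\text{if }k=1,\\ (V/n)^{1/4}+n^{-1/(2k)}&\text{if }k\ge3.\end{cases}$$
*The following hold for large $n$, with constants depending only on the source and $r$.*

*(a) For every $\mathcal K$, some learner has excess error at most $\varepsilon_n(\log n)^C$ with probability $1-O(1/n)$, for each $K\in\mathcal K$.*

*(b) Suppose also that $W$ is regular, that $\max W-\min W\le1/100$, that $\int y=0$, and that $y$ is not orthogonal to some eigenfunction of order $k$. Then there is a family $\mathcal K$ such that every learner has excess error at least $c_0\varepsilon_n$ with probability at least $1/4$, for some $K\in\mathcal K$.*

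For $d$ conditionally independent binary attributes with parameters on a grid of mesh $1/n$, we have $V=O(d\log n)$. A test graph of size nearly linear in $d$ then suffices. Pairwise dependencies recover each spectral component of the channel up to sign. Higher-order dependencies supply only that sign, which is why their cost does not grow with $V$.

## 4. Examples

**Two classes with equal expected degrees.** Let $\varphi$ be the standardized class indicator, and let $W=c(1+\theta\,\varphi\otimes\varphi)>0$ with $\theta\ne0$. If the classes have unequal sizes, then $\varphi$ is skewed, so $\rho(y)=0$ and $k=3$. If they have equal sizes, exchanging them is a covering, and $\rho(y)=\mathrm{Var}(y)$.

**Asymmetry is not enough.** Start from two equal classes with $y=\varphi$. Add to $W$ a small multiple of $\psi\otimes\psi$, where $\psi\neq0$ has mean zero and is supported in the first class. No symmetry of the new source exchanges the classes. It still covers the two-class mechanism in two ways, so $\rho(y)=1$. Symmetries of quotients thus obstruct transfer even when they do not lift to the source.

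## 5. Related Work

**Graph Models for New Attribute Spaces.** STAGE (Shen et al., 2025) and the networks of Finkelshtein et al. (2025) build in attribute symmetries. ALL-IN (Eliasof et al., 2026) is invariant in distribution to attribute permutations, and its expected operator is orthogonally invariant. Zhu et al. (2026) bound transfer gaps by graphon discrepancies. The invariance results apply to arbitrary graphs. Ours require a random graph model, but allow every channel and compare risk with the in-domain optimum.

**Learning without Test Labels.** Eastwood et al. (2023) recover the optimal test classifier when an informative stable feature is conditionally independent of the others. The upper bound in Theorem 3.3 follows that spirit, using the Poisson identity behind Robbins (1956). For regular sources, unattributed neighborhoods provide no informative feature.

Third moments identify latent variable models under rank conditions (Chang, 1996; Allman et al., 2009) and yield label-free risk estimates (Steinhardt & Liang, 2016). Tree and star counts are used for block models by Bickel et al. (2011), Anandkumar et al. (2014) and Hopkins & Steurer (2017). Identity (2) belongs to this tradition. We impose no rank or separation condition on the channel, and we compute the regret also when identification fails.

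**Tree Densities and Coverings.** The link between tree densities and common quotients is due to Dvořák (2010), Dell et al. (2018) and, for graphons, Grebík & Rocha (2022). Hladký et al. (2024) connect it to branching processes. Lemma B.3 is a marked version of this link. Lemma B.4 is a relatively independent joining, analogous to the common covers of Leighton (1982). Predicting the center of a smallest enclosing ball comes from optimal recovery (Micchelli & Rivlin, 1977).

**Rates Governed by Moments.** Such rates occur in multi-reference alignment (Bandeira et al., 2020) and Gaussian mixtures (Wu & Zhou, 2021). Liu et al. (2026) find a cube-root singularity of tree statistics when estimating the entropy of block proportions. Our channel selection uses the minimum-distance method of Yatracos (1985).

## 6. Conclusion and Future Work

On sparse random graphs with a known source and shared local structure, the cost of an arbitrary re-encoding is exactly the ambiguity of the label. For generic regular sources this cost is zero, and three-node dependencies produce a unified input space for any number of attributes.

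We make no claim about the computational cost of preparing the decoder. Other open directions are graphs with many short cycles, shifts in the population of types, and the exact regret when only plain re-encodings are allowed.

## A. Pseudocode of TREAT

```
Input: unlabeled test graph G, stage m
Prepared from the source: trees τ_1, ..., τ_ℓ and a decoder
F ← indicators of the cells of the m-th partition
for i = 1 to ℓ do
    s_i ← statistic of τ_i and F on G          (Definition 2.3)
end for
g ← decoder(s_1, ..., s_ℓ)                     (one of finitely many predictors)
return g(G, u) for every node u
```

The decoders are constructed in Appendices B.3 and B.4.

## B. Proofs and Additional Theoretical Results

We use two elementary facts throughout.

First, *coverings preserve tree densities*: $t^{\tilde M}_\tau(h\circ p)=t^M_\tau(h)$, and likewise for rooted densities. This follows by integrating out the leaves one at a time.

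Second, let $\mathcal C_J$ be the set of channels $\kappa=(\kappa_1,\dots,\kappa_J)$ from $\Omega$ to $[J]$. It is compact and metrizable in the weak-$*$ topology of $L^\infty(\mu)^J$. For integrable $\Phi$, the map
$$\kappa\mapsto\int\Phi(\xi_1,\dots,\xi_v)\prod_i\kappa_{j_i}(\xi_i)\,d\mu^{\otimes v}\tag{3}$$
is continuous. This is immediate when $\Phi$ is a product of one-variable functions, and such products span a dense subspace of $L^1$. In particular, every $t_\tau$ is continuous on $\mathcal C_J$.

### B.1. Estimating Tree Densities

**Lemma B.1.** *Fix $\tau$, $r$ and $B$. Consider a test domain with $\tilde W\le B$, and $N$ tuples $F$ of depth-$r$ predictors. Let $h_j(\omega)$ be the mean of $F_j$ on the Poisson tree with root type $\omega$. For $n\ge C=C(\tau,r,B)$, with probability at least $1-1/n$, all $N$ tuples satisfy*
$$|\hat t_\tau(F)-t^{\tilde M}_\tau(h)|\le(\log n)^C\sqrt{(1+\log N)/n}.$$
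*The same holds if the predictors also read labels.*

*Proof.* Labels can be included in the types, so they need no separate treatment. Generate $G$ from a multigraph $\Gamma$ of constant rate $B/n$. Each edge of $\Gamma$ carries a uniform variable and is kept if that variable is at most $\tilde W/B$.

*Mean.* A Poisson variable $X$ of mean $\lambda$ satisfies $\mathbb E[Xf(X-1)]=\lambda\,\mathbb Ef(X)$. Let $\tau$ have vertices $1,\dots,v$. Applying this identity to its $v-1$ edges gives
$$\mathbb E\,\hat t_\tau(F)=\frac{n(n-1)\cdots(n-v+1)}{n^v}\ \mathbb E\prod_{ii'\in E(\tau)}\tilde W(\omega_i,\omega_{i'})\prod_{i\text{ marked}}F_{j_i}(G,i).$$
Breadth-first exploration couples the radius-$r$ neighborhoods of $1,\dots,v$ in $\Gamma$ with independent $\mathrm{Poisson}(B)$ trees. The coupling fails with probability $O(1/n)$, because the explored size has bounded second moment. Assigning types and thinning on both sides gives $\mathbb E\,\hat t_\tau(F)=t^{\tilde M}_\tau(h)+O(1/n)$.

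*Concentration.* Let block $u$ contain the type of $u$ and the edges of $\Gamma$ from $u$ to earlier nodes, with their uniform variables. The blocks are independent. The event $\mathcal G$ that all degrees in $\Gamma$ are at most $\log^2n$ fails with superpolynomially small probability.

Suppose two configurations in $\mathcal G$ differ in $l$ blocks. Only embeddings within distance $r+1$ of those $l$ nodes, in one of the two graphs, can contribute differently. Hence on $\mathcal G$ the statistic is Lipschitz in Hamming distance, with constant $L=(\log n)^{O(1)}/n$.

Extend it to an $L$-Lipschitz function on all configurations. By McDiarmid (1989), the extension deviates from its mean by more than $t$ with probability at most $2e^{-2t^2/(nL^2)}$. The two means differ by $o(1/n)$, by Cauchy–Schwarz and polynomial bounds on the second moments. A union bound finishes the proof. □

In a re-encoding, and for predictors that do not read labels, $h_j$ is a function of $(\xi,x)$. The kernel of $M_K$ ignores $x$. Therefore
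$$t^{\tilde M}_\tau(h)=t^M_\tau(\bar h),\qquad\text{where }\bar h_j(\xi)=\mathbb E[F_j\mid\xi].\tag{4}$$

**Lemma B.2.** *Suppose that for each $m$ there is a rule that reads finitely many tree statistics and selects one of finitely many predictors. Suppose the trees, the depths and the number of predictors do not depend on $d$. Assume there are tolerances $\delta_m>0$ such that, in every domain of a class, the selected predictor has risk at most $R_m+\gamma+1/m$ whenever the statistics are $\delta_m$-accurate. If $R_m\to R^*$ in each domain, then a single learner has regret at most $\gamma$ on the whole class.*

*Proof.* Apply Lemma B.1 to the statistics, and to the one-vertex tree marked with $(Y-F)^2/4$ for each candidate $F$. We obtain an increasing sequence $n_m$ such that, for $n\ge n_m$, rule $m$ has expected loss at most $R_m+\gamma+2/m$ in every domain of the class with $\tilde W\le m$. Use rule $m$ when $n_m\le n<n_{m+1}$. □

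### B.2. Common Quotients and Common Covers

**Lemma B.3.** *For each $\kappa\in\mathcal C_J$, there are a mechanism $H$, a map $z$ from its types to $[J]$, and a covering $p:M^+\to H$, such that $\mathbb P(z\circ p=j\mid\xi)=\kappa_j(\xi)$. The pair $(H,z)$ depends on $\kappa$ only through the densities $(t_\tau(\kappa))_\tau$.*

*Proof.* Use the uniform coordinate of $M^+$ to draw $Z\sim\kappa(\xi)$. For a rooted marked tree $\tau$, let $f_\tau$ be its rooted density on $M^+$, where mark $j$ contributes $\mathbf 1\{Z=j\}$. Then $\int f_\tau=t_\tau(\kappa)$.

Gluing trees at their roots shows that a product of such functions is another such function, or zero if the root marks conflict. Attaching a new root shows that $Wf_\tau$ is also such a function.

Let $p=(f_\tau)_\tau$, which takes values in a countable product of compact intervals, and let $\nu$ be its law. For monomials $f,g$ in the coordinates, both $\int f\circ p$ and $\langle f\circ p,W(g\circ p)\rangle$ are tree densities or zero. By Stone–Weierstrass, the densities therefore determine $\nu$. They also determine the image under $p\times p$ of the measure with density $W$.

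This image lies between $(\inf W)\,\nu\otimes\nu$ and $(\sup W)\,\nu\otimes\nu$. Its density $W_H$ thus defines a mechanism $H$, and by construction
$$(W_Hf)\circ p=\mathbb E[W(f\circ p)\mid p].$$
For a monomial $f$, the function $W(f\circ p)$ is already a function of $p$. So the covering identity holds for monomials, and by density for all $f\in L^2(\nu)$. Finally, $z$ is read from the coordinates of the one-vertex trees. □

For $J=1$, this construction shows that the color $\chi$ is a covering.

**Lemma B.4.** *Given coverings $p_i:M_i\to H$ for $i\in[N]$, there are a mechanism $\tilde M$ and coverings $\pi_i:\tilde M\to M_i$ such that $\zeta=p_i\circ\pi_i$ does not depend on $i$, and the $\pi_i$ are independent given $\zeta$.*

*Proof.* Draw a type $\zeta$ of $H$. Then draw each $\omega_i$ independently from its conditional law given $p_i=\zeta$. Let $\pi_i(\omega)=\omega_i$ and
$$\tilde W(\omega,\omega')=W_H(\zeta,\zeta')\prod_{i=1}^N\frac{W_i(\omega_i,\omega_i')}{W_H(\zeta,\zeta')}.$$
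This kernel is symmetric, bounded, and bounded away from zero.

Since $p_l$ is a covering, averaging $W_l(\omega_l,\omega_l')$ over $\omega_l'$ given $\zeta'$ yields $W_H(\zeta,\zeta')$. Integrating $\tilde W(\omega,\omega')f(\omega_i')$ over all $\omega_l'$ with $l\ne i$ therefore leaves $W_i(\omega_i,\omega_i')f(\omega_i')$. Hence $\pi_i$ is a covering. □

### B.3. The Minimax Regret

For each $d$, fix increasing finite partitions of the space of rooted attributed trees that generate its Borel $\sigma$-field. Choose them so that the $m$-th partition has at most $J=2^m$ cells and depends only on the first $m$ levels. Neighborhoods that are not trees are assigned to cell 1.

Let $Z$ be the cell of the root, and let $R_m$ be the risk of $\mathbb E[Y\mid Z]$. Martingale convergence gives $R_m\to R^*$.

*Proof of Theorem 3.2.* **Lower bound.** Take coverings $p_1,\dots,p_N:M^+\to H$, and write $\bar y=\frac1N\sum_iy_{p_i}$. Form the common cover of Lemma B.4, with attributes
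$$x=(y_{p_1}(\zeta),\dots,y_{p_N}(\zeta)).$$
In test domain $i$, the source type is the $\Omega$-coordinate of $\pi_i$. This domain is a re-encoding: $x$ is a function of $\pi_i$, and for any function $x$ on $M^+$ the map $(\xi,x)$ is a covering onto some $M_K$.

In domain $i$, predicting the $i$-th attribute shows that $R^*\le1-\|y_{p_i}\|^2$.

All $N$ domains produce the same observed graph. Let $\Lambda=\frac1N\sum_iy\circ\pi_i$. For any learner and any $n$, the expected loss averaged over the $N$ domains is
$$\mathbb E\,\frac1n\sum_u\big(1-2\hat Y_u\Lambda(\omega_u)+\hat Y_u^2\big)\ \ge\ 1-\mathbb E\Lambda^2\ \ge\ 1-\|\bar y\|^2-\frac1N.$$
The last step uses independence given $\zeta$. So in one of the domains the regret is at least $\frac1N\sum_i\|y_{p_i}-\bar y\|^2-\frac1N$. Repeating each covering many times makes $1/N$ arbitrarily small without changing the variance. The minimax regret is therefore at least $\rho(y)$.

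**Upper bound.** Fix $m$. For $\kappa\in\mathcal C_J$ and $g\in[-1,1]^J$, define
$$w_j=\int\kappa_j,\qquad\eta_j(\kappa)=\frac{\langle y,\kappa_j\rangle}{w_j},\qquad e(g,\kappa)=\sum_jw_j\big(g_j-\eta_j(\kappa)\big)^2,$$
omitting terms with $w_j=0$. The function $e$ is continuous, because $|\eta_j|\le1$. If $\kappa_j(\xi)=\mathbb P(Z=j\mid\xi)$, then $g(Z)$ has risk $R_m+e(g,\kappa)$.

*Step 1: for every $\kappa$, some $g$ satisfies $e(g,\kappa')\le\rho(y)$ for all $\kappa'$ with the same tree densities as $\kappa$.*

These $\kappa'$ share the weights $w$, and the vectors $\eta(\kappa')$ form a compact subset of the finite-dimensional space $L^2(w)$. Let $g$ be the center of its smallest enclosing ball. The center is a convex combination $\sum_i\alpha_i\eta(\kappa^i)$ of points of the set on the boundary of the ball. Otherwise, a small move of the center toward the convex hull of those points would reduce the radius. The squared radius thus equals $\sum_i\alpha_i\|\eta(\kappa^i)-g\|^2$.

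Lemma B.3 gives coverings $p_i$ onto one and the same $H$, with $\eta(\kappa^i)=\mathbb E[y_{p_i}\mid z]$. Conditional expectation is a contraction, so the squared radius is at most
$$\sum_i\alpha_i\Big\|y_{p_i}-\sum_l\alpha_ly_{p_l}\Big\|^2.$$
Approximating the $\alpha_i$ by rationals shows that this is at most $\rho(y)$.

*Step 2: finitely many approximate densities suffice.*

Enumerate the marked trees. We claim that there is an $\ell$ with the following property. For every $\kappa$, some $g$ satisfies $e(g,\kappa')\le\rho(y)+1/m$ whenever the first $\ell$ densities of $\kappa'$ are within $1/\ell$ of those of $\kappa$.

Otherwise, take a counterexample $\kappa^\ell$ for each $\ell$, and pass to a subsequence converging to some $\kappa$. Let $g$ be given by Step 1 for $\kappa$. Each $\kappa^\ell$ has a competitor $\kappa'^{\,\ell}$ that violates the bound for this $g$. A limit point $\kappa'$ of these competitors has the same densities as $\kappa$, and $e(g,\kappa')\ge\rho(y)+1/m$. This contradicts Step 1.

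*Step 3: the decoder.*

Fix finitely many channels whose first $\ell$ densities form a $1/(3\ell)$-net, in the maximum norm, of all attainable values. Select the channel nearest to the observed statistics, and output the corresponding $g(Z)$.

By (4), the statistics of the cell indicators estimate the densities of the true channel. If they are $1/(3\ell)$-accurate, the selected channel is within $1/\ell$ of the truth in these densities. The risk is then at most $R_m+\rho(y)+1/m$, and Lemma B.2 applies. □

*Proof of Theorem 3.3.* Let $\bar y=\mathbb E[y\mid\chi]$.

**Lower bound.** Apply Lemma B.4 to $N$ copies of $\chi$, with attributes $x=(y\circ\pi_1,\dots,y\circ\pi_N)$. In domain $i$ the source type is $\pi_i$, so $R^*\le1-\|y\|^2$. As above, the average loss of any learner is at least $1-\|\bar y\|^2-1/N$. In one of the domains, the regret is therefore at least $\|y-\bar y\|^2-1/N$.

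**Upper bound.** The linear span of the unmarked rooted densities $f_\tau$ is the algebra of polynomials in $\chi$. It therefore approximates $\bar y$ in $L^2$. Mark the root of $\tau$ by the indicator of cell $j$. In every test domain, the resulting statistic estimates $\mathbb E[f_\tau(\xi)\mathbf 1\{Z=j\}]$, by Lemma B.1 and preservation of rooted densities.

Consequently, finitely many statistics estimate
$$\mathbb E\big[g(Z)^2-2\bar y\,g(Z)\big]=\|g(Z)-\mathbb E[\bar y\mid Z]\|^2-\|\mathbb E[\bar y\mid Z]\|^2$$
to any prescribed accuracy, uniformly over $g\in[-1,1]^J$ and over domains. Minimizing the estimate on a fine grid makes $g(Z)$ as close to $\mathbb E[\bar y\mid Z]$ as desired. The latter has risk
$$R_m+\|\mathbb E[y-\bar y\mid Z]\|^2\le R_m+\|y-\bar y\|^2.$$
Lemma B.2 completes the proof. □

### B.4. Spectral Criteria

*Proof of Theorem 3.4.* Let $\varphi$ be a simple eigenfunction of finite order $k$, with eigenvalue $\lambda$. Let $p,p':M^+\to H$ be coverings. We show that $\varphi_p=\varphi_{p'}$.

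The isometry $f\mapsto f\circ p$ intertwines $W_H$ and $W$, and its adjoint is $f\mapsto f_p$. Hence $W_H\varphi_p=\lambda\varphi_p$. If $\lambda$ is not an eigenvalue of $W_H$, then $\varphi_p=\varphi_{p'}=0$.

Otherwise, let $\psi$ be a unit $\lambda$-eigenfunction of $W_H$. Eigenfunctions on $M^+$ do not depend on the uniform coordinate. By simplicity, after choosing the sign of $\psi$, we have $\psi\circ p=\varphi$ and $\psi\circ p'=\epsilon\varphi$ with $\epsilon=\pm1$. For a tree witnessing the order,
$$0\ne t_\tau(\varphi)=t^H_\tau(\psi)=\epsilon^kt_\tau(\varphi).$$
Since $k$ is odd, $\epsilon=1$. Thus $\varphi_p=\psi=\varphi_{p'}$.

It follows that $f_p=f_{p'}$ for all $f\in\mathcal A$. Subtracting such an $f$ from $y$ leaves the variance in Definition 3.1 unchanged. That variance is therefore at most $\|y-f\|^2$.

For the converse, the eigenfunctions form an orthonormal basis. If $y\notin\mathcal A$, then $\langle y,\varphi\rangle\ne0$ for some $\varphi$ of infinite order. For small $s>0$, put
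$$\kappa^\pm=\tfrac12(1\pm s\varphi,\ 1\mp s\varphi).$$
Expanding the marks shows that $\kappa^+$ and $\kappa^-$ have the same densities, because all odd terms vanish. Lemma B.3 gives coverings $p_\pm$ onto the same $H$. The two integrals $\int y_{p_\pm}\mathbf 1\{z=1\}=\langle y,\kappa_1^\pm\rangle$ differ, so $\rho(y)>0$. □

*Proof of Theorem 3.5.* **(a)** At stage $m$, partition $\mathbb R^d$ into at most $J=2^m$ cells, using increasing partitions that generate the Borel sets. Let $R_m$ now be the optimal depth-$m$ risk with quantized attributes. The quantized neighborhoods together separate attributed trees, so $R_m\to R^*$.

By (2), the three-mark densities of $\kappa\in\mathcal C_J$ determine $\langle\varphi,\kappa_j\rangle$ for every simple skewed $\varphi$. They therefore determine $\kappa$.

Let $Q_\kappa$ be the joint law of the root label and the quantized depth-$m$ tree. This law lives on a countable set, and each point probability has the form (3). By Scheffé's lemma, $\kappa\mapsto Q_\kappa$ is continuous in total variation.

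By compactness, there is then an $\ell$ such that agreement of the first $\ell$ three-mark densities within $1/\ell$ implies $\mathrm{TV}(Q_\kappa,Q_{\kappa'})\le1/(8m)$. Select $\hat\kappa$ from a finite net, as in Step 3 above. By Bayes' rule, (1) is the optimal predictor under $Q_{\hat\kappa}$. The loss lies in $[0,4]$, so its true risk is at most $R_m+1/m$. Lemma B.2 applies.

**(b)** The stated set of kernels is a complete metric space. Fix a dense sequence $(e_i)$ in $L^2[0,1]$. Let $O_m$ consist of the kernels for which $e_1,\dots,e_m$ are at distance less than $1/m$ from the span of finitely many simple skewed eigenfunctions. By Baire's theorem, it suffices to show that $O_m$ is open and dense.

A simple nonzero eigenvalue and its eigenfunction vary continuously with $W$. Since $\|\varphi\|_\infty\le b/|\lambda|$, so does $\int\varphi^3$. Thus $O_m$ is open.

For density, average $W$ over a $q\times q$ grid of equal cells. Take $q\ge3$ large enough that step functions approximate $W$ and $e_1,\dots,e_m$. Mix slightly with the constant $c$, so that all values lie strictly between $a$ and $b$. The result has the form
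$$c+\sum_{i=1}^{q-1}\lambda_i\,\varphi_i\otimes\varphi_i,$$
where the $\varphi_i$ form an orthonormal basis of the mean-zero step functions.

For each $i$, the map $U\mapsto\int(U\varphi_i)^3$ is analytic on the connected group $SO(q-1)$. It is not identically zero, because the group is transitive on the unit sphere and the centered indicator of one interval has nonzero third moment. Hence an arbitrarily small rotation makes all these third moments nonzero.

Finally, perturb the $\lambda_i$ to be distinct and different from $0$ and $c$. Together with the constant function, the rotated $\varphi_i$ are then simple skewed eigenfunctions spanning all the step functions. The resulting kernel lies in $O_m$.

**(c)** Let $h=(y-\int y)/2$. Let $x\in\{\pm1\}$ have conditional mean $h(\xi)$ in one domain and $-h(\xi)$ in the other. By regularity, the one-mark densities of $h$ vanish. Its two-mark densities do not depend on the sign. So the densities of the attribute indicators agree on trees with at most two marks.

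The root is isolated with probability $e^{-c}$, independently of its type. On that event, $x$ is uniform in both domains, and the two optimal predictions are $\int y\pm x\,\mathrm{Var}(y)/2$. Any prediction has average squared distance at least $\mathrm{Var}(y)^2/4$ from these two values. □

### B.5. Rates

*Proof of Theorem 3.6(a).* For each $K',K''\in\mathcal K$ and $\xi\in\Omega$, choose a set attaining the total variation distance between $K'(\xi)$ and $K''(\xi)$. This gives at most $|\Omega|e^{2V}$ sets $A$.

Fix an eigenfunction $\varphi$, of order $k'\le k$. For the true channel $K$, put $h_A(\xi)=K(\xi)(A)$ and $\gamma(A)=\langle\varphi,h_A\rangle$. We first estimate all the $\gamma(A)$.

The projection $\Pi$ onto $\varphi$ is a polynomial in $W$ without constant term. Let $\tau$ witness the order of $\varphi$. Replacing marks by pendant paths expresses both
$$\gamma(A)\gamma(A')=\langle h_A,\Pi h_{A'}\rangle\qquad\text{and}\qquad\gamma(A)^{k'}=\frac{t_\tau(\Pi h_A)}{t_\tau(\varphi)}$$
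as fixed linear combinations of tree densities. Lemma B.1 estimates them within $\delta=(\log n)^C\sqrt{V/n}$ for all sets at once, and within $\delta_0=(\log n)^C/\sqrt n$ for one fixed set. We may assume $\delta\le1$, since otherwise the theorem is trivial. If $k'=1$, this already estimates every $\gamma(A)$ within $\delta$.

Let $k'\ge3$. Two disjoint sets of $\lfloor n/2\rfloor$ nodes induce independent graphs, whose kernels are known multiples of $W$. From the first graph, compute estimates $\hat Q(A,A')$ of $\gamma(A)\gamma(A')$. Let $A_0$ maximize $\hat Q(A,A)$, and call the maximum $\hat q$.

If $\hat q\le4\delta$, then all $|\gamma(A)|\le\sqrt{5\delta}$, and we set $\hat\gamma=0$. Otherwise,
$$\gamma(A_0)^2\ge3\hat q/4,\qquad\max_A\gamma(A)^2\le5\hat q/4.$$
Use the second graph to estimate $\gamma(A_0)^{k'}$ within $\delta_0$. Let $\hat\sigma$ be the sign of this estimate, and set $\hat\gamma(A)=\hat\sigma\,\hat Q(A,A_0)/\sqrt{\hat q}$.

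If $\hat\sigma$ is the sign of $\gamma(A_0)$, then
$$|\hat\gamma(A)-\gamma(A)|\le\delta/\sqrt{\hat q}+|\gamma(A)|\,\delta/\hat q=O(\sqrt\delta).$$
If not, then $|\gamma(A_0)|\le\delta_0^{1/k'}$, and both $\gamma(A)$ and $\hat\gamma(A)$ are $O(|\gamma(A_0)|)$. In every case, the error is at most $\varepsilon=\varepsilon_n(\log n)^{O(1)}$.

Choose $\hat K\in\mathcal K$ to minimize the largest discrepancy from these estimates, over all $\varphi$ and $A$. Its coefficients are within $2\varepsilon$ of those of $K$. The eigenfunctions form a basis, so our choice of sets gives
$$\max_\xi\mathrm{TV}(\hat K(\xi),K(\xi))=O(\varepsilon).$$

The depth-$r$ tree has bounded expected size. Its joint law with the root label therefore changes by $O(\varepsilon)$ in total variation when $K$ is replaced by $\hat K$. So the optimal depth-$r$ classifier for $\hat K$ is within $O(\varepsilon)$ of optimal for $K$. Lemma B.1, applied to all $|\mathcal K|$ candidate classifiers, transfers this bound to the test graph at an additional cost of $O(\delta)$. □

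*Proof of Theorem 3.6(b).* Rescale the given eigenfunction to $\psi$, with $\|\psi\|_\infty=1$ and $\alpha=\langle y,\psi\rangle>0$. Since $\int y=0$, the function $\psi$ is not constant, and so it is orthogonal to the eigenfunction $1$. Regularity then gives $k\ge3$.

**The channels.** Fix $J\le V$ and $0<s\le1/2$. For $\sigma\in\{\pm1\}^J$, the attribute is a pair $(j,x)$. The index $j$ is uniform on $[J]$, and $x\in\{\pm1\}$ has conditional mean $s\sigma_j\psi(\xi)$.

The classifier $\sigma_jx$ has error $(1-\alpha s)/2$. Excess error below $\alpha s/4$ therefore forces
$$\Theta:=\frac1n\sum_u\hat Y_uY_u>\alpha s/2.\tag{5}$$
We take $\sigma$ uniform and show, for two choices of $(J,s)$, that (5) has probability at most $3/4$.

**Reduction to forests.** Let $W_1=W-\min W$. This kernel is regular, with degree $c_1\in(0,1/100]$. A graph with kernel $W$ is a graph with kernel $W_1$ plus independent edges, which a learner could add itself. We may thus assume that the learner receives the graph $G$ with kernel $W_1$.

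Under $W_1$, the densities of $\psi$ with an odd number of marks below $k$ still vanish. Indeed, expanding each edge factor gives products of densities under $W$, and one factor of each product has an odd number of marks.

Let $P$ be the law of the experiment. Define $\tilde P$ by first drawing $G$ with constant rate $c_1/n$. If $G$ is a forest, give the types density $\prod_{uv\in E}W_1(\xi_u,\xi_v)/c_1$ with respect to $\mu^{\otimes n}$. By regularity, this is a probability law with marginals $\mu$. If $G$ is not a forest, draw the types independently. Attributes and labels are drawn as before.

On forests,
$$\frac{d\tilde P}{dP}=e^U,\qquad U=\frac1n\sum_{u<v}\big(W_1(\xi_u,\xi_v)-c_1\big).$$
Under $P$, the summands are centered and uncorrelated, so $\mathbb E|U|\le1/(100\sqrt2)$. The probability of a cycle, including a double edge, is at most $\sum_{l\ge2}100^{-l}$. Hence
$$\mathrm{TV}(P,\tilde P)\le P(\text{cycle})+\mathbb E|U|\le0.01.$$

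From now on we work under $\tilde P$. Given $G$ and $\sigma$, the components are independent. The size of the component $T(u)$ of node $u$ is dominated by the total progeny of a $\mathrm{Poisson}(1/100)$ branching process. Since $4e^{(5-1)/100}\le5$, induction over generations gives $\mathbb E\,4^{|T(u)|}\le5$.

**Likelihoods.** Consider a component $T$ with $t$ nodes. Given $G$ and the indices $j_v$, the density of its attribute signs relative to the uniform law is
$$L_\sigma=\sum_{S\subseteq T}s^{|S|}m_S\prod_{v\in S}\sigma_{j_v}x_v,\qquad m_S=\mathbb E\Big[\prod_{v\in S}\psi(\xi_v)\,\Big|\,G\Big].$$
Here $|m_S|\le1$, and $m_S=0$ for odd $|S|<k$. Also $L_\sigma\ge(1-s)^t\ge2^{-t}$. Parseval's identity gives
$$\chi^2(L_\sigma\,\|\,1)\le2^ts^4,\qquad\chi^2(L_\sigma\,\|\,L_{-\sigma})\le4^{t+1}s^{2k}.$$
Let $\tilde P_\sigma$ be the law of the observed data, and let $\tilde P_0$ be that law when $s=0$. Summing over components,
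$$\mathrm{KL}(\tilde P_\sigma\|\tilde P_0)\le Cns^4,\qquad\mathrm{KL}(\tilde P_\sigma\|\tilde P_{-\sigma})\le Cns^{2k}.\tag{6}$$

**The score.** We have $\int y=0$ and $|L_\sigma-1|\le2^ts^2$. Expanding Bayes' formula therefore shows that
$$\Big|\mathbb E[Y_u\mid\text{data},\sigma]-s\sum_{v\in T(u)}\sigma_{j_v}x_v\,\mathbb E[y(\xi_u)\psi(\xi_v)\mid G]\Big|\le2^{|T(u)|+1}s^2.$$
Given the data, $\sigma$ and the learner's randomness, the variance of $\Theta$ is at most $n^{-2}\sum_T|T|^2$. Consequently,
$$\mathbb E\Big|\Theta-s\sum_j\sigma_j\beta_j\Big|\le C(s^2+n^{-1/2}),$$
where
$$\beta_j=\frac1n\sum_{v:\,j_v=j}x_v\sum_{u\in T(v)}\hat Y_u\,\mathbb E[y(\xi_u)\psi(\xi_v)\mid G].$$
The $\beta_j$ are computed from the data and the predictions, without knowledge of $\sigma$.

In both cases below, $s\le\epsilon$ for a small constant $\epsilon$, and $s\sqrt n\to\infty$. By Markov's inequality, (5) then implies the event
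$$\mathcal E=\Big\{\sum_j\sigma_j\beta_j\ge\alpha/4\Big\},$$
except with probability $0.05$. It remains to show that $\tilde P(\mathcal E)\le0.6$. This bounds the probability of (5) under $P$ by $0.66$.

**Case 1: $J=1$ and $s=\epsilon n^{-1/(2k)}$.** On $\mathcal E$, the sign of $\beta_1$ equals $\sigma$. By (6) and Pinsker's inequality, this has probability at most $1/2+C\epsilon^k\le0.6$.

**Case 2: $J=\lfloor V\rfloor$ and $s=\epsilon(J/n)^{1/4}$.** We may assume that $J$ exceeds a large constant, since otherwise Case 1 already gives the claimed bound. We have
$$|\beta_j|\le D_j:=\frac1n\sum_{v:\,j_v=j}|T(v)|.$$
The indices $j_v$ are uniform and independent of $G$, so $\mathbb E\sum_jD_j^2\le C/J$. The event $\mathcal D=\{\sum_jD_j^2\le10C/J\}$ therefore has probability at least $0.9$.

If the data are drawn from $\tilde P_0$, they are independent of $\sigma$. Hoeffding's inequality then bounds the probability of $\mathcal E\cap\mathcal D$ by $e^{-c'J}$, where $c'>0$ does not depend on $\epsilon$. By (6) and data processing,
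$$\tilde P(\mathcal E\cap\mathcal D)\le\frac{C\epsilon^4J+\log2}{c'J}\le0.1.$$
Thus $\tilde P(\mathcal E)\le0.2$.

Choosing the case with the larger value of $s$ proves the theorem. □
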